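\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A Short Proof of the Transverse Contraction Criterion\\ for Hybrid Limit Cycles
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Tang and Manchester gave pointwise conditions on a Riemannian metric under which all solutions of a hybrid system in a given region converge to a unique, orbitally stable limit cycle. This paper gives a short, self-contained proof. One differentiation shows that the map ``flow to the switching surface, then reset'' contracts every displacement in the given metric. Stability under time reparameterization, and existence, uniqueness and exponential stability of the cycle, then follow from the mean value inequality and compactness. The convex form of the criterion is also recovered, and an explicit metric is given for the rimless wheel.
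\end{abstract}

\section{Introduction}

Many oscillating systems alternate between smooth motion and instantaneous resets. A walking robot is the standard example: each footfall resets the state, and a steady gait is a hybrid limit cycle. One would like to certify that such a cycle exists and attracts a whole region $K$, without first having to find it.

Tang and Manchester \cite{Tang2014} gave a certificate of this kind. It is a metric in which the flow contracts transversally, the flow meets the switching surface at right angles, and the reset does not stretch vectors tangent to that surface. The question considered here is how little is needed to prove their theorem.

The usual tool for systems with impacts is the Poincar\'e map \cite{Grizzle2001}, which is seldom available in closed form. Lyapunov functions in transverse coordinates yield regions of attraction \cite{Manchester2010}, but they are built around a known cycle. Lou, Li and Sanfelice \cite{Lou2022} relate the existence of hybrid cycles to Zhukovski stability, that is, stability up to a change of time.

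Contraction analysis \cite{Lohmiller1998} needs no reference solution. For periodic orbits of smooth systems it goes back to Borg \cite{Borg1960}, Hartman and Olech \cite{Hartman1962} and Stenstr\"om \cite{Stenstrom1962}, and it was put in convex form by Manchester and Slotine \cite{Manchester2014}. Burden, Libby and Coogan \cite{Burden2018} treat hybrid systems that contract in all directions, including that of the flow.

The argument in \cite{Tang2014}, the only one we know for the hybrid transverse criterion, has three stages. It introduces local transverse coordinates and invokes the Lyapunov construction of Hauser and Chung \cite{Hauser1994}. It then extends local stability along geodesics. Finally, it builds a return map on an auxiliary section through an $\omega$-limit point.

We replace these stages by one inequality. Let $T(x)$ be the time from $x$ to the next impact, and let $F(x)$ be the state just after that impact. Then, in the given metric,
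\begin{equation}\label{eq:key}
|DF(x)\delta|_{F(x)}\le e^{-\lambda T(x)}\,|\delta|_x
\end{equation}
for \emph{every} vector $\delta$, transverse or not. The cycle is the fixed point of $F$, and the time reparameterization is linear interpolation between impact times. Only basic calculus and differentiable dependence on initial conditions are used.

The ingredients are not new. Discarding the component of a displacement along the flow is standard in the smooth theory; see \cite{Giesl2018}, and the horizontal contraction of \cite{Forni2014}. The derivative of the impact point is the calculation behind the saltation matrix \cite{Burden2018}. Aligning the transverse plane with the switching surface is the idea of \cite{Tang2014}, and passing from nearby to distant points by chains is due to Edelstein \cite{Edelstein1961}. Our contribution is to observe that the hypotheses give \eqref{eq:key} on all of $K$, and that nothing more is required.

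Section II fixes the setting. Section III proves the results stated as Theorems 2--4 of \cite{Tang2014}, and Section IV derives the convex criterion, Theorem 6 there. Section V treats the rimless wheel, and Section VI concludes.

\section{Preliminaries and Problem Formulation}

As in Section III of \cite{Tang2014}, we work with one continuous phase and one switching surface. Remark \ref{rem:multi} covers several phases. A prime denotes transposition, and $|\cdot|$ and $\|\cdot\|$ are the Euclidean vector and operator norms.

\begin{problem}\label{prob}
Let $K\subset\mathbb R^n$ be nonempty, compact and connected, and let $f$, $g$ and the scalar function $c$ be $C^1$ near $K$. Put $S=\{c=0\}$, $z=\nabla c$ and $A=Df$. Determine the limiting behaviour of
\begin{equation}\label{eq:sys}
\dot x=f(x)\ \ (x\notin S),\qquad x^+=g(x)\ \ (x\in S),
\end{equation}
under the following assumptions.
\begin{itemize}
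\item[(A1)] $f\ne0$ on $K$, and $z'f>0$ on $K\cap S$.
\item[(A2)] From each point of $K$, the flow $\varphi_t$ of $f$ reaches $S$ in finite time and stays in $K$ until then.
\item[(A3)] $g(K\cap S)\subset K\setminus S$.
\end{itemize}
\end{problem}

By (A1) and (A2), $c\le0$ on $K$, since a flow line coming from $c>0$ would first meet $S$ with $\dot c\le0$. Solutions are taken right-continuous. A state on $S$ is reset at once, so initial states are taken in $\{c<0\}$.

These assumptions hold in the setting of \cite{Tang2014}. There a phase is a tube, any two points of which are joined by a path. The surface is a hyperplane on which $z'f\neq0$, which gives (A1) after choosing the sign of $c$. Solutions stay in $K$ and approach $S$, and they arrive in finite time because $\dot c$ has a positive lower bound near $K\cap S$. Lastly, strict forward invariance puts post-impact states in the interior of $K$, which misses $S$. We make no further use of flatness or of strict invariance.

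A \emph{metric} is a symmetric positive-definite matrix function $M$ that is $C^1$ near $K$. We write $|\delta|_x^2=\delta'M(x)\delta$, and $\dot M$ for the derivative of $M$ along $f$. Orthogonality always refers to $M$. A \emph{time reparameterization} is an increasing homeomorphism of $[0,\infty)$.

\begin{definition}[Transverse Contraction \cite{Manchester2014}]
The flow is transverse contracting on $K$ with rate $\lambda>0$ if
\begin{equation}\label{eq:tc}
\delta'(\dot M+A'M+MA)\delta\le-2\lambda\,\delta'M\delta
\end{equation}
at each $x\in K$, for all $\delta$ with $\delta'Mf=0$.
\end{definition}

\begin{definition}[Step Map]
For $x$ near $K$, let $T(x)$ be the first zero of $t\mapsto c(\varphi_t(x))$, going forward from $t=0$ if $c(x)\le0$ and backward otherwise. The impact point and the step map are
\[
h(x)=\varphi_{T(x)}(x),\qquad F(x)=g(h(x)).
\]
\end{definition}

These maps are $C^1$ near $K$. Indeed, for $x_0\in K$ the zero $T(x_0)$ is simple by (A1), so the implicit function theorem continues it to a locally unique zero that is $C^1$ in $x$. This zero is $T(x)$: if $T(x_0)>0$, continuity prevents an earlier one from appearing, and if $T(x_0)=0$, its sign is opposite to that of $c(x)$. By (A3), $F(K)\subset K$ and $T\circ F>0$ on $K$.

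\section{Contraction Conditions for Hybrid Limit Cycles}

Throughout this section we assume \eqref{eq:tc} and the two switching conditions of \cite{Tang2014}.

\begin{condition}[Orthogonality]\label{c:orth}
If $x\in K\cap S$ and $v$ is tangent to $S$ at $x$, then $v'M(x)f(x)=0$.
\end{condition}

\begin{condition}[Non-expansive Reset]\label{c:reset}
For the same $x$ and $v$, we have $|Dg(x)v|_{g(x)}\le|v|_x$.
\end{condition}

In \cite{Tang2014} the second condition is written $Dg'\,M\,Dg-M\le0$ on transverse vectors. The first $M$ measures the displacement after the impact and has to be evaluated at $g(x)$; see Remark~\ref{rem:needed}.

\begin{theorem}\label{th:step}
Inequality \eqref{eq:key} holds for all $x\in K$ and $\delta\in\mathbb R^n$.
\end{theorem}

\begin{proof}
Write $T=T(x)$ and work along the arc $\varphi_t(x)$, $0\le t\le T$. Decompose
\[
D\varphi_t(x)\delta=\xi(t)+a(t)f,\qquad \xi'Mf=0.
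\]
Both $D\varphi_t(x)\delta$ and $f$ solve the variational equation $\dot w=Aw$, so $\dot\xi=A\xi-\dot af$. The last term is orthogonal to $\xi$, and therefore
\[
\tfrac{d}{dt}\,\xi'M\xi=\xi'(\dot M+A'M+MA)\xi\le-2\lambda\,\xi'M\xi .
\]

Now consider the displacement of the impact point,
\[
v=Dh(x)\delta=D\varphi_T(x)\delta+(DT(x)\delta)\,f(h(x)).
\]
It is tangent to $S$ because $c\circ h=0$, so it is orthogonal to $f$ by Condition \ref{c:orth}. It differs from $\xi(T)$ by a multiple of $f$, so $v=\xi(T)$. Since $DF(x)\delta=Dg(h(x))v$, Condition \ref{c:reset} gives
\[
|DF(x)\delta|_{F(x)}\le|\xi(T)|_{h(x)}\le e^{-\lambda T}|\xi(0)|_x .
\]
Finally $|\xi(0)|_x\le|\delta|_x$, as $\xi(0)$ is an orthogonal projection of~$\delta$.
\end{proof}

\begin{theorem}\label{th:pair}
There are $b,C,\mu>0$ with the following property. Let $x,y\in\{c<0\}$, and suppose that both lie in $K$, or that one lies in $K$ and $|x-y|<b$. Then the solutions $x(t),y(t)$ from these states exist for all $t\ge0$, and for some time reparameterization $\tau$,
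\begin{equation}\label{eq:pair}
|x(t)-y(\tau(t))|\le Ce^{-\mu t}|x-y|,\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
On the compact set $K$, the function $T\circ F$ has a positive minimum, and the norms $|\cdot|_x$ are uniformly equivalent to $|\cdot|$. So \eqref{eq:key} and the chain rule give an $m\ge1$ with $\|DF^m\|<\frac12$ on $K$. Choose $r>0$ so that $T,F,\dots,F^m$ are $C^1$, with $\|DF^m\|<\frac12$ and $T\circ F>0$, on a neighbourhood of $K_r=\{x:\dist(x,K)\le r\}$.

If $x\in K$ and $|x-y|\le r$, the segment from $x$ to $y$ lies in $K_r$, so $|F^m(x)-F^m(y)|\le\frac12|x-y|$. Since $F^m(x)\in K$, this can be repeated. As $DF^j$ is bounded on $K_r$ for $j<m$, there is a constant $C_1\ge1$ with
\begin{equation}\label{eq:iter}
|F^k(x)-F^k(y)|\le C_1 2^{-k/m}|x-y|,\qquad k\ge0.
\end{equation}
Cover $K$ by $N$ open balls of radius $r/2$ centred in $K$. By connectedness, any two points of $K$ are joined, through centres, by at most $N+1$ links shorter than $r$. Summing over the links extends \eqref{eq:iter} to all $x,y\in K$ with $|x-y|>r$, once $C_1$ is multiplied by $N+1$.

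Put $b=r/C_1$ and take $x,y$ as in the statement. By \eqref{eq:iter}, all their iterates lie in $K_r$. Each flow interval thus lasts at most $T_1=\max_{K_r}T$ and, after the first, at least $\min_{K_r}T\circ F>0$. So both solutions exist for all time.

Number the flow intervals from $k=0$, and let $\tau$ map the $k$th interval of $x(\cdot)$ affinely onto that of $y(\cdot)$. The map $\Psi(s,x)=\varphi_{sT(x)}(x)$ is $C^1$ near the compact set $[0,1]\times K_r$, so it has a Lipschitz constant $L$ there. If $t$ lies a fraction $s$ of the way through the $k$th interval, then
\begin{align*}
|x(t)-y(\tau(t))|&=|\Psi(s,F^k(x))-\Psi(s,F^k(y))|\\
&\le LC_12^{-k/m}|x-y|.
\end{align*}
Since $t\le(k+1)T_1$, this gives \eqref{eq:pair} with $C=2LC_1$ and $\mu=(\ln2)/(mT_1)$.
\end{proof}

Estimate \eqref{eq:pair} contains both local Zhukovski stability and the convergence of any two solutions in $K$, which are Theorems 2 and 3 of \cite{Tang2014}.\footnote{If a smooth $\tau$ is wanted, round its corners while keeping its values at the impact times. Solutions are Lipschitz between impacts, so small enough changes preserve \eqref{eq:pair} with $2C$ in place of $C$.} For the invariant balls in the first of these, take the Fr\'echet distance $d(x,y)=\inf_\tau\sup_t|x(t)-y(\tau(t))|$, which lies between $|x-y|$ and $C|x-y|$. If $x\in K\setminus S$ and $d(x,y)<\varepsilon\le b$, choose $\tau$ with supremum below $\varepsilon$. Its tails show that $d(x(t),y(\tau(t)))<\varepsilon$ for all $t$.

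\begin{theorem}\label{th:cycle}
System \eqref{eq:sys} has exactly one periodic orbit $\mathcal X^\star$ in $K$. It attracts every solution in $K$ and is exponentially orbitally stable:
\begin{equation}\label{eq:orbital}
\dist(x(t),\mathcal X^\star)\le Ce^{-\mu t}\dist(x,\mathcal X^\star)
\end{equation}
for each initial state $x\in\{c<0\}$ with $x\in K$ or $\dist(x,\mathcal X^\star)<b$.
\end{theorem}

\begin{proof}
The compact sets $F^k(K)$ are nested, and their diameters tend to zero by \eqref{eq:iter}. Their intersection is one point $x^\star$. It is mapped into itself by $F$, so $F(x^\star)=x^\star$, and the solution from $x^\star$ has period $T(x^\star)>0$. Call its orbit $\mathcal X^\star$.

The post-impact states of any periodic solution in $K$ are periodic points of $F$. They lie in every $F^k(K)$ and so equal $x^\star$, which proves uniqueness. For \eqref{eq:orbital}, apply \eqref{eq:pair} with $y\in\mathcal X^\star$ and let $|x-y|$ tend to $\dist(x,\mathcal X^\star)$.
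\end{proof}

This completes the proof of the criterion. The following remarks concern its scope.

\begin{remark}[Several Phases]\label{rem:multi}
Suppose tubes $K_1,\dots,K_p$ are visited cyclically, each with its own vector field, surface, reset and metric. The proof of Theorem \ref{th:step} applies unchanged to each step map $F_i:K_i\to K_{i+1}$. The other two proofs then apply to $F=F_p\circ\dots\circ F_1$ on $K_1$, with $\tau$ affine on each flow interval. Any tube may be labelled $K_1$, and every solution visits it, so there is again one cycle, stable and attracting all the tubes.
\end{remark}

\begin{remark}[Conventions]\label{rem:needed}
We have made three points precise in the statement of \cite{Tang2014}, and the criterion is false without any one of them. To see this, take $x=(\theta,u)$ and
\begin{gather*}
f=(1,0),\qquad c=\theta-1,\qquad g=(0,\psi(u)),\\
M=\diag(1,e^{-2\theta}),\qquad K=\{|\theta|\le1,\ |u|\le2+\theta\}.
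\end{gather*}
Then \eqref{eq:tc} holds with $\lambda=1$, and so does Condition \ref{c:orth}.

(i) \emph{The metric after impact is $M(g(x))$.} Choose a smooth $\psi$ with $|\psi|\le1$, $|d\psi/du|\le1$ and $\psi(u)=u$ near $0$. Then $K$ is strictly forward invariant and $Dg'M(x)Dg\le M(x)$, yet there is a continuum of periodic orbits.

(ii) \emph{The region is connected.} Use the two translates of $K$ by $(0,\pm5)$, with $\psi=\pm5$ on them. All other hypotheses hold, and there are two cycles.

(iii) \emph{Initial states lie before the surface.} A state with $\theta>1$ escapes to infinity, however close it is to a cycle.
\end{remark}

\section{Convex Criteria for Hybrid Limit Cycles}

The conditions become linear in $W=M^{-1}$ under the substitution $\eta=M\delta$ of \cite{Manchester2014,Tang2014}. To see that the linear conditions suffice, one only has to evaluate quadratic forms.

\begin{theorem}\label{th:lmi}
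In Problem \ref{prob}, let $W$ be a metric, $\lambda>0$, $Q=ff'$ and $G=Dg$. Suppose there are scalar functions $\rho,\sigma,\zeta$ and a vector function $\beta$ such that
\begin{gather}
WA'+AW-\dot W+2\lambda W-\rho Q\le0,\label{eq:lmi1}\\
\sigma f-Wz=\beta c\label{eq:lmi2}
\end{gather}
on $K$, and
\begin{equation}\label{eq:lmi3}
\begin{bmatrix}W+\zeta Q&WG'\\ GW&W\circ g\end{bmatrix}\ge0
\end{equation}
on $K\cap S$. Then Theorems \ref{th:step}--\ref{th:cycle} hold with $M=W^{-1}$.
\end{theorem}

\begin{proof}
Let $\delta'Mf=0$ and $\eta=M\delta$, so that $Q\eta=0$. Since $\dot W=-W\dot MW$, evaluating \eqref{eq:lmi1} on $\eta$ gives \eqref{eq:tc}. On $K\cap S$, equation \eqref{eq:lmi2} reads $\sigma Mf=z\neq0$, which gives Condition \ref{c:orth}. Evaluating \eqref{eq:lmi3} on $(\eta,\,-M(g(x))G\delta)$ gives $|\delta|_x^2-|G\delta|_{g(x)}^2\ge0$, which is Condition \ref{c:reset}.
\end{proof}

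The lower right block of \eqref{eq:lmi3} is printed as $W(x)$ in \cite{Tang2014}. Replacing it by $W(g(x))$ keeps the inequality linear in $W$. The replacement is necessary, because the system of Remark~\ref{rem:needed}(i) satisfies the printed version with $\lambda=\sigma=1$, $\rho=2$, $\beta=0$ and $\zeta=0$.

\section{Application Example}

The rimless wheel was treated in \cite{Tang2014} by sum-of-squares programming on a Taylor approximation. Its behaviour is well understood \cite{Coleman1998}, and the familiar energy balance lets us check the hypotheses by hand for the exact dynamics.

Let $x=(\theta,\omega)$ be the stance angle and its rate. Let $\gamma$ be the slope, $2\alpha\in(0,\pi/2)$ the angle between spokes, and $\kappa$ the ratio of gravity to spoke length. Then $c=\theta-\gamma-\alpha$ and
\[
f=(\omega,\ \kappa\sin\theta),\qquad g=(\gamma-\alpha,\ \omega\cos2\alpha).
\]
The flow conserves $E=\frac12\omega^2+\kappa\cos\theta$. With $q=\cos^22\alpha$, an impact acts by
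\[
E^+=q\,(E-\kappa\cos(\gamma+\alpha))+\kappa\cos(\gamma-\alpha).
\]
Suppose the fixed point $E^\star$ of this affine map exceeds $\kappa$, as it does when $\gamma=\alpha$. For any $\kappa<E_0<E^\star<E_1$, the set
\[
K=\{|\theta-\gamma|\le\alpha,\ E_0\le E\le E_1,\ \omega>0\}
\]
is compact and connected and satisfies (A1)--(A3). On it, $\omega\ge\omega_0=\sqrt{2(E_0-\kappa)}$.

Put $\delta_E=DE(x)\delta$ and define the metric by
\[
|\delta|_x^2=\delta_\theta^2+q^{\theta/\alpha}\,\delta_E^2 .
\]
Then $\delta'Mf=\omega\delta_\theta$, so the transverse vectors are those with $\delta_\theta=0$, and Condition \ref{c:orth} holds. The variational equation conserves $\delta_E$. Hence, at a transverse vector,
\[
\tfrac{d}{dt}|\delta|_x^2=\frac{\omega\ln q}{\alpha}\,|\delta|_x^2,
\]
which gives \eqref{eq:tc} with $\lambda=\omega_0\ln(1/q)/(2\alpha)$. An impact keeps $\delta_\theta=0$, multiplies $\delta_E^2$ by $q^2$ and multiplies the weight $q^{\theta/\alpha}$ by $q^{-2}$. So Condition \ref{c:reset} holds with equality. By Theorem \ref{th:cycle}, every solution in $K$ converges exponentially to a single gait.

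\section{Conclusion}

The conditions of Tang and Manchester imply that the step map of a hybrid system is an ordinary contraction in the given metric. Orthogonality identifies the displacement of the impact point with the transverse part of the variational solution. The flow shrinks that part, and the reset does not enlarge it.

Their conclusions follow from this one estimate, with uniform exponential bounds. The argument needs only $C^1$ data, and it allows curved switching surfaces and regions that are forward invariant without being strictly so.

\end{document}
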